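\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Par}{\mathsf P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tm}{\tilde m}
\newcommand{\vr}{\mathsf v}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\de}{\mathrm d}

\title{Optimization of Diluted Spin Glasses\\ in Linear Time and Sublinear Space}
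\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Message passing algorithms optimize a mixed $p$-spin Hamiltonian in a bounded number of passes over its coefficients, reaching an energy $\ALG$ given by an extended Parisi formula. No efficient algorithm is believed to do better, but the evidence comes from lower bounds that require the output to be stable under perturbations of the input. Here we ask whether $\ALG$ is the threshold of an ordinary complexity class.

We consider diluted mixed $p$-spin models, that is, random Max-CSPs whose predicate has no linear Fourier term, presented as a read-only list of $n=DN$ clauses on $N$ variables. For every $k$ and $\eps>0$ we find $c>0$ such that, if the constant $D$ is large enough, any algorithm that makes $kn$ probes to the list and keeps $cn\log n$ bits of memory has vanishing probability of exceeding $\ALG+\eps$. The probes may be fully adaptive, and the computation between probes is unrestricted. Conversely, message passing achieves $\ALG-\eps$ within these bounds when $k=k(\eps)$ is large enough. Hence, in the limit of large $D$, the extended Parisi formula gives the exact threshold for linear time and sublinear space.
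\end{abstract}

\section{Introduction}

Fix $p\ge2$ and a non-zero multilinear polynomial without constant or linear terms,
\[
f(s)=\sum_{P\subseteq[p],\,|P|\ge2}\hat f(P)\prod_{i\in P}s_i\,,\qquad \xi(q):=\sum_P\hat f(P)^2q^{|P|}\,.
\]
A \emph{clause} is a tuple $x=(v_i,J_i)_{i\le p}\in\Omega:=([N]\times\{\pm1\})^p$, and its energy is $h_x(m)=f(J_1m_{v_1},\dots,J_pm_{v_p})$. Let $D$ be an integer and let $X=(X_e)_{e\le n}$ be a list of $n=DN$ independent uniform clauses. We study the problem of maximizing, over $\sigma\in\{\pm1\}^N$,
\begin{equation}\label{eq:H}
H(\sigma)=\frac1{\sqrt D}\sum_{e=1}^nh_{X_e}(\sigma)\,.
\end{equation}
The covariance of $H$ is $N\xi(\sigma\cdot\sigma'/N)$, so this is the diluted version of the mixed $p$-spin model with mixture $\xi$. Every polynomial mixture without a linear term arises in this way. After centering the predicate, so do random Max-$p$-XORSAT, where $\xi(q)=q^p$, and Max-NAE-SAT.

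For a step function $\gamma:[0,1)\to\R_{\ge0}$, let $\Phi^\gamma$ solve
\begin{equation}\label{eq:PDE}
\partial_t\Phi+\tfrac12\xi''(t)\big(\partial_x^2\Phi+\gamma(t)(\partial_x\Phi)^2\big)=0\,,\qquad\Phi(1,x)=|x|\,,
\end{equation}
and set $\Par(\gamma)=\Phi^\gamma(0,0)-\frac12\int_0^1t\xi''(t)\gamma(t)\,\de t$. Define
\[
\OPT=\inf_{\gamma\text{ non-decreasing}}\Par(\gamma)\,,\qquad\ALG=\inf_{\gamma}\Par(\gamma)\,.
\]
The first expression is the Parisi formula \cite{AC17}. It is the limit of $\max_\sigma H(\sigma)/N$ as $N\to\infty$ and then $D\to\infty$ \cite{DMS17,Sen18,JMSS23}. The second is the extended variational principle of El Alaoui, Montanari and Sellke \cite{EMS21}; by continuity of $\Par$, step functions give the same infimum as their larger space. For the dense Gaussian model they showed, assuming that the infimum is attained in that space, that message passing reaches $\ALG-\eps$ in time linear in the size of the input. They also showed that no algorithm of the same form does better, and raised the question of the computational meaning of this value.

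We answer that question for a class of algorithms defined only by the resources it uses. The input has $\Theta(n\log n)$ bits and is stored in read-only memory with random access. Our results are as follows.
\begin{enumerate}
\item An algorithm that makes $kn$ probes to the input, and whose working memory is a small enough constant fraction of the input size, cannot exceed $\ALG+\eps$ when $D\ge D_0(k,\eps)$. No stability, locality or restriction on the order of the probes is assumed, and no unproved conjecture is used.
\item For $k=k(\eps)$ and large $D$, a message passing algorithm in this class reaches $\ALG-\eps$, whether or not the infimum is attained.
\item In particular, for $p\ge3$ and large $D$, algorithms in this class miss the optimum of random Max-$p$-XORSAT by order $n/\sqrt D$ clauses.
\end{enumerate}

\subsection{Further background}

The algorithms of \cite{EMS21} build on those of Subag \cite{Sub21} and Montanari \cite{Mon19}. They were carried over to sparse instances in \cite{EMS23} and, for the present model, by Chen, Huang and Marwaha \cite{CHM23}, again assuming that the infimum is attained. The second item above is thus essentially known, and our contribution is the first.

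Existing hardness results rest on the overlap gap property \cite{Gam21}. Huang and Sellke \cite{HS25} introduced its branching version and proved that $\ALG$ bounds all overlap-concentrated algorithms in even mixed $p$-spin models. Jones, Marwaha, Sandhu and Shi \cite{JMSS23} transferred this bound to \eqref{eq:H} for even $f$. Sharp thresholds for Lipschitz algorithms are now known in several other models \cite{HS23,HSS26}, and Sellke \cite{Sel25} extended the bound to constant-degree polynomials in pure spherical models. All of these results restrict how the output depends on the input. They say nothing about a linear-time algorithm that, for instance, solves small subproblems exactly, or uses a hash of the clauses read so far to choose its next probe.

Time-space lower bounds for general branching programs come mainly from two methods. The method of Borodin and Cook \cite{BC82} needs an output longer than the memory, whereas our algorithms can store a growing number of candidate solutions. The other method cuts the computation into segments and finds large combinatorial rectangles of inputs with the same trace \cite{BRS93,BJS01,Ajt02,BSSV03}. We use this decomposition. A single rectangle cannot give a contradiction here, since a nondeterministic program can guess a ground state and check it in one pass, so we have to follow the computation through time. Streaming lower bounds for CSPs, such as \cite{FMW26}, concern sequential access and worst-case approximation of the optimal value. We know of no earlier sharp threshold for a random optimization problem against general branching programs whose memory exceeds the length of the output.

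Several ingredients of the proof come from spin glass theory. Passing from a high-energy point to a stable critical point by gradient ascent is due to Sellke \cite{Sel25}, for pure spherical models; the hardness of finding such points was proposed in \cite{BAKZ22} and studied in \cite{HS25b}. Our potential is a penalized generalized TAP free energy \cite{CPS23}, related to the value function of \cite{EMS21} and used algorithmically in \cite{JSS25}. We also use uniform concentration over many orthogonal replicas \cite{Sub24,HS23}, the pinning lemma \cite{Mon08,RT12}, an entropy inequality in the spirit of \cite{BBS22}, and a contraction of the kind found in Bolthausen's analysis of the TAP equations \cite{Bol14}.

\subsection{Notations}

For $a,a'\in\R^N$ we write $\av a=N^{-1}\sum_ua_u$, $\av{a,a'}=N^{-1}\sum_ua_ua'_u$ and $\|a\|^2=\av{a,a}$. Scalar functions and products act entrywise, and a vector is \emph{bounded} if its entries are $O(1)$. For random vectors, $\Cov(a,m)=\E\av{a,m-\E m}$ and $\Var(m)=\Cov(m,m)$. We call $u\in[N]$ a vertex and $e\in[n]$ an address, and write $u\in e$ if $u$ occurs in $X_e$.

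Constants $C$ depend only on $f$ and $\eps$. The symbol $o(1)$ refers to $N\to\infty$ with everything else fixed. The symbol $o_D$ denotes a quantity that vanishes as $N\to\infty$ and then $D\to\infty$, with the other parameters fixed. For families indexed by vertices, $a_u\approx a'_u$ means $\av{|a-a'|}=o_D$. We always take $D$ and $N$ large enough. Logarithms are natural.

\section{Optimality and achievability}

\begin{definition}
A \emph{program} with time $T$ and space $S$ has a state in $\{0,1\}^S$, initially fixed. At each step $t\le T$ it probes an address $e$, which is an arbitrary function of $t$ and the state. Its new state is an arbitrary function of $t$, the old state and $X_e$. Its output $\sigma\in\{\pm1\}^N$ is an arbitrary function of the final state. A randomized program is a random program independent of $X$.
\end{definition}

This is the usual model of multi-way branching programs. It contains every word-RAM algorithm with read-only input, running time $T$ and $S$ bits of working memory, counting the output as part of the memory.

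\begin{theorem}\label{thm:main}
For every integer $k\ge1$ and every $\eps>0$ there exist $c>0$ and $D_0$ such that the following holds for each fixed $D\ge D_0$. Uniformly over randomized programs with time at most $kn$ and space at most $cn\log n$,
\[
\lim_{N\to\infty}\Prob\big(H(\sigma)/N\ge\ALG+\eps\big)=0\,.
\]
\end{theorem}

\begin{theorem}\label{thm:ach}
For every $\eps>0$ there exist $k$ and $D_0$ such that, for each fixed $D\ge D_0$, a randomized word-RAM algorithm outputs $\sigma$ with $H(\sigma)/N\ge\ALG-\eps$ with high probability. It makes $kn$ probes and uses $O_D(n)$ operations and $O_D(n)$ bits of memory.
\end{theorem}

\begin{corollary}
For $p\ge3$ there is $\eps_p>0$ with the following property. For every $k$ there are $c>0$ and $D_0$ such that, for $D\ge D_0$, a program with time $kn$ and space $cn\log n$ satisfies, with high probability, at least $\eps_pn/\sqrt D$ fewer clauses of a random Max-$p$-XORSAT instance than the best assignment does.
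\end{corollary}
\begin{proof}
The number of satisfied clauses is $n/2+\sqrt DH(\sigma)/2$, so it suffices to see that $\ALG<\OPT$. Otherwise the Parisi minimizer, which exists by \cite{AC17}, also solves the extended problem. By \cite[Section 6.1]{EMS21}, such a minimizer has full support and $\xi''(0)\,\partial_x^2\Phi(0,0)^2=1$. This is impossible because $\xi''(0)=0$.
\end{proof}

\begin{remark}
The constant $c$ does not depend on $D$. The space bound is optimal up to this constant, since a program that can store the input can output a ground state. The theorem makes no claim about superlinear time, small $D$, predicates with a linear term, or the dense Gaussian model.
\end{remark}

We now outline the proof of Theorem \ref{thm:main}. If the output beats $\ALG$, then gradient ascent on a suitable potential leads from it to a non-zero, stable, approximate critical point, which we call the \emph{well}. At time $t$, we group the clauses into \emph{atoms} according to the segments of the computation in which they have been probed. We hide a small random part of one atom, and measure the cost of describing the well given the other clauses and a short record of the computation.

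This cost is small at time $T$, for every atom. At time $0$ it cannot be small for all atoms. Going back one step raises it by only $O(\log N)$ bits. The contradiction comes from a forbidden interval: if the cost is small for all atoms, then it is much smaller for each of them. To see why, resample the hidden part of one atom. Most other atoms are conditionally independent of it, and the resampled wells are still cheap to describe when one of those atoms is partly hidden. The fluctuations of the well are then correlated with their clauses only through the Onsager reaction. This makes the cavity fields Gaussian, and the stability of the well forces the fluctuations to vanish.

We prove the theorem with $4\eps$ in place of $\eps$, for deterministic programs with $T=kn$, which suffices. The proof uses a polynomial degree $d=d(f,\eps)$, a large integer $r$ and a small $\theta>0$. Parameters are chosen in the order $d,r,\theta,c,D$.

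\section{Analysis of the landscape}\label{sec:land}

\subsection{Regularity of the instance}

A \emph{product function} on $\Omega$ is $\varphi(x)=\prod_i\varphi_i(v_i,J_i)$ with $|\varphi_i|\le1$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:reg}
With high probability the following hold.
\begin{itemize}
\item[$(a)$] All degrees are at most $\log N$. For any fixed radius, all but $\sqrt N$ vertices have a neighborhood that is a hypertree.
\item[$(b)$] If $A$ is $[n]$ or a residue class modulo $r$, then every product function satisfies
\[
\Big|\frac1n\sum_{e\in A}\big(\varphi(X_e)-\E\varphi\big)\Big|\le C\sqrt{\E\varphi^2/D}+C/D\,.
\]
\item[$(c)$] $\|\nabla H(m)\|+\|\nabla^2H(m)g\|\le C$ for all $m,g\in[-2,2]^N$.
\end{itemize}
\end{lemma}

By $(a)$, only $o(N)$ clauses have a repeated vertex. They contribute $o(N)$ to every sum over clauses below, and we ignore them. Every monomial of $h_x$ has mean zero, so $(b)$ gives, for bounded vectors and $1\le j\le3$,
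\begin{equation}\label{eq:U}
N^{-1}\big|\nabla^jH(m)[g_1,\dots,g_j]\big|\le C\|g_1\|\cdots\|g_j\|+o_D\,.
\end{equation}
The same bound holds for the part of $H$ coming from one residue class.

Set $y_{eu}(m)=D^{-1/2}\partial_uh_{X_e}(m)$ and $a_{euv}(m)=D^{-1/2}\partial_u\partial_vh_{X_e}(m)$. Apply $(b)$ with an arbitrary sign attached to the vertex $u$. Uniformly over bounded $m,m',g$, with $q=\|m\|^2$, we get $\deg(u)/D\approx p$ and
\begin{equation}\label{eq:loc}
\begin{gathered}
\sum_{e\ni u}y_{eu}(m)y_{eu}(m')\approx\xi'(\av{m,m'})\,,\qquad
\sum_{e\ni u}\sum_{v\in e\setminus u}a_{euv}(m)^2g_v\approx\xi''(q)\av g\,,\\
\sum_{e\ni u}\sum_{v\in e\setminus u}a_{euv}(m)\,g_v\,y_{ev}(m)\approx\xi''(q)\av g\,m_u\,.
\end{gathered}
\end{equation}
In particular, any set of $o_DN$ vertices meets only $o_Dn$ clauses.

\subsection{The potential}

Fix a step function $\gamma$ with $\Par(\gamma)\le\ALG+\eps$. Let $\Phi$ solve \eqref{eq:PDE} with terminal condition $\eps\log(2\cosh(x/\eps))$, which lies between $|x|$ and $|x|+\eps$. On an interval where $\gamma$ is constant, $\Phi$ is the Cole--Hopf transform of its value $\phi$ at the right endpoint. Under the corresponding tilted Gaussian law,
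\[
\Phi_x=\mathsf E\phi',\quad\Phi_{xx}=\mathsf E\phi''+\gamma\,\mathsf{Var}\,\phi',\quad
\Phi_{xxx}=\mathsf E\phi'''+3\gamma\,\mathsf{Cov}(\phi'',\phi')+\gamma^2\mathsf E(\phi'-\mathsf E\phi')^3,
\]
and $\Phi_{xxxx}$ is a similar sum of cumulants. By induction over the intervals, $\Phi$ is even in $x$ and
\[
\Phi\ge|x|,\quad|\Phi_x|<1,\quad0<\Phi_{xx}\le C,\quad|\Phi_{xxx}|\le C\Phi_{xx},\quad|\Phi_{xxxx}|\le C\,.
\]
Let $G(q,\cdot):(-1,1)\to\R$ be the inverse of $\Phi_x(q,\cdot)$, and let $\chi(q,m)=\Phi_{xx}(q,G(q,m))$. These bounds and the PDE show that $G$ is Lipschitz in $q$, uniformly in $m$, and that $\chi$ is Lipschitz in both variables.

For $m\in(-1,1)^N$ and $q=\|m\|^2$, define
\[
F(m)=H(m)+\sum_u\inf_x\{\Phi(q,x)-xm_u\}-\frac N2\int_q^1t\xi''(t)\gamma(t)\,\de t-\frac{\eps N}2q\,.
\]
When we differentiate, the terms containing $\gamma$ cancel by \eqref{eq:PDE}. Hence $F$ is $C^1$, with
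\begin{equation}\label{eq:grad}
\nabla F(m)=\nabla H(m)-G(q,m)-\kappa(m)\,m\,,\qquad\kappa(m):=\xi''(q)\av{\chi(q,m)}+\eps\,.
\end{equation}

The potential is strictly concave along small fluctuations that have no preferred direction. Call a finitely supported law on $(-1,1)^N$ \emph{concentrated} if, for independent samples $m,m'$, both $\|m\|^2$ and $\av{m,m'}$ have variance $o(1)$. The following is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:conc}
There is $\vr_0=\vr_0(f,\eps)>0$ such that, with high probability, every concentrated law with $\Var(m)\le\vr_0$ satisfies
\[
\Cov(\nabla F(m),m)\le-\tfrac\eps2\Var(m)+o_D\,.
\]
\end{lemma}

\subsection{The well}\label{sec:well}

Suppose that Lemma \ref{lem:reg} holds for $X$ and that $H(\sigma)\ge(\ALG+4\eps)N$. Run the flow $\dot m(\tau)=\nabla F(m(\tau))$ from $m(0)=(1-1/N)\sigma$. It stays in the open cube, because $G$ diverges at $\pm1$. Since $\Phi\ge|x|$ and $F(0)\le(\ALG+2\eps)N$, we have
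\[
F(0)+\eps N\le F(m(\tau))\le CN\,.
\]
Therefore $\int_0^\infty\|\nabla F(m(\tau))\|^2\de\tau\le C$, and $\|m(\tau)-m(\tau')\|^2\le C|\tau-\tau'|$. Choose $\tau(X)\le\log N$ at which $\|\nabla F\|=o(1)$, and call $m=m(\tau(X))$ the \emph{well} of $X$. Lemma \ref{lem:reg}$(c)$ gives $F(m)-F(0)\le CN\|m\|$. Hence $q=\|m\|^2\ge q_0$ for a constant $q_0>0$.

We next put \eqref{eq:grad} in the form of a TAP equation. Write $\chi_u=\chi(q,m_u)$ and $\kappa=\kappa(m)$. The function
\[
\psi(s)=s+\xi''(q)\big\langle\chi/(1+s\chi)\big\rangle
\]
is convex, with $\psi(0)=\kappa-\eps$ and $\psi(\kappa)\ge\kappa$. So there is $s\in(0,\kappa]$ with $\psi(s)=\kappa$ and $\psi'(s)\ge\eps/\kappa\ge\rho$, where $\rho>0$ is a constant. Let $\eta=\eta_{q,s}$ be the inverse of $t\mapsto G(q,t)+st$, and put
\[
z=\eta^{-1}(m)\,,\qquad\lambda=\eta'(z)=\chi/(1+s\chi)\,,\qquad b=\kappa-s\,.
\]
Then
\begin{equation}\label{eq:TAP}
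\|\nabla H(m)-bm-z\|=o(1)\,,\qquad b=\xi''(q)\av\lambda\,,\qquad\xi''(q)\av{\lambda^2}\le1-\rho\,,\qquad\|z\|\le C\,.
\end{equation}
The map $\eta$ is an odd diffeomorphism of $\R$ onto $(-1,1)$. Both $\eta$ and $\eta'$ are bounded and Lipschitz in $(q,s,z)$.

We will use the stability inequality in \eqref{eq:TAP} through the following lemma.

\begin{lemma}\label{lem:stein}
For all $\iota,M>0$ there are $d$ and $\iota'>0$ with the following property. Let $\eta=\eta_{q,s}$ with $(q,s)\in[0,1]\times[0,C]$, let $w\in[0,\xi'(1)]$, and let $\E Z^2\le M$ and $z_0^2\le M$. If
\[
\big|\E[(Z-z_0)\eta(Z)^j]-w\,\E[(\eta^j)'(Z)]\big|\le\iota'\qquad\text{for }0\le j\le d\,,
\]
then $\Var\eta(Z)\le w\,\E\eta'(Z)^2+\iota$. If $z_0=0$, the same bound holds for $\E\eta(Z)^2$.
\end{lemma}
\begin{proof}
Otherwise take a convergent sequence of counterexamples with $d\to\infty$ and $\iota'\to0$. The second moment bound lets us pass to the limit, where $\E(Z-z_0)\phi(Z)=w\E\phi'(Z)$ for every polynomial $\phi$ in $\eta$. Polynomials are dense in $C^1[-1,1]$, so this holds whenever $\phi'$ is continuous with compact support. Hence $Z\sim\mathsf N(z_0,w)$. The Gaussian Poincar\'e inequality and the oddness of $\eta$ give a contradiction.
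\end{proof}

We fix $\iota=\rho\min(\vr_0,q_0)/20$, and $M\ge1$ such that every well has $\|z\|^2\le\iota M$. This determines $d\ge1$ and $\iota'$.

\section{Hiding a random set of clauses}\label{sec:hide}

Fix $X$ as in Section \ref{sec:well}, its well $m$, and any set of addresses $E$. Let $W\subseteq[n]$ contain each address independently with probability $\theta\le1/2$. Define
\[
\delta_e=\mathbf 1_{e\in E}\,\frac{\mathbf 1_{e\in W}-\theta}{1-\theta}\,,\qquad H_W=\frac1{\sqrt D}\sum_e\delta_eh_{X_e}\,.
\]
The function $F-H_W$ does not involve the clauses in $E\cap W$. We construct an approximate critical point of it, by linear response around $m$. The centering of $\delta_e$ matters because $E$ will be chosen by the program, and the energy of $E$ alone may be very large.

Write $y_{eu}$ and $a_{euv}$ for the values at $m$, and fix $\ell$ with $(1-\rho/2)^\ell\le\theta$. Call $u$ \emph{regular} if $\deg(u)\le2pD$, its neighborhood of radius $\ell+3$ is a hypertree, and
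\[
\sum_{e\ni u}\sum_{v\in e\setminus u}a_{euv}^2\lambda_v^2\le1-\rho/2\,.
\]
By \eqref{eq:loc} and \eqref{eq:TAP}, only $o_DN$ vertices are irregular. Set
\[
\zeta_u^{(j)}=\sum\Big(\prod_{i=1}^ja_{e_iu_{i-1}u_i}\lambda_{u_i}\Big)y_{e_{j+1}u_j}\,\delta_{e_{j+1}}\,,\qquad\zeta=\sum_{j=0}^\ell\zeta^{(j)}\,,\qquad\tm=\eta(z-\zeta)\,.
\]
The first sum runs over paths $u=u_0,e_1,u_1,\dots,u_j,e_{j+1}$ with distinct clauses and distinct regular vertices. In particular $\zeta_u=0$ if $u$ is irregular.

Different paths from $u$ end in different clauses, so $\zeta_u$ is a sum of independent centered terms, each of size $O(D^{-1/2})$. By regularity and Rosenthal's inequality, for every $u$ and $j\le\ell+1$,
\begin{equation}\label{eq:zeta}
\begin{gathered}
\E_W(\zeta^{(j)}_u)^2\le C\theta(1-\rho/2)^j,\qquad\E_W\zeta_u^2\le C\theta,\\
\E_W\zeta_u^4\le C\theta^2+o_D,\qquad\E_W\zeta_u^8\le C\theta^4+o_D\,.
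\end{gathered}
\end{equation}

\begin{lemma}\label{lem:resp}
With probability $1-o(1)$ over $W$, uniformly in $X$ and $E$, we have $\|\tm-m\|^2\le C\theta$, the bound \eqref{eq:U} holds for $H_W$ with $C\sqrt\theta$ in place of $C$, and
\begin{equation}\label{eq:crit}
\big|\av{\nabla(F-H_W)(\tm),g}\big|\le C\theta\|g\|+C\theta^2+o_D\qquad\text{for all }g\in[-2,2]^N.
\end{equation}
When these conclusions hold, we call $W$ \emph{typical} for $(X,E)$.
\end{lemma}
\begin{proof}
The bound on $H_W$ is proved in Appendix \ref{app}. Each vertex average used below is an average of bounded terms, each depending on $O_D(1)$ of the $\delta_e$, and each $\delta_e$ affects $O_D(1)$ terms. By Chebyshev's inequality it is within $o(1)$ of its mean. Thus \eqref{eq:zeta} gives $\|\tm-m\|^2\le C\theta$.

The functions $\eta^2$ and $\chi(q,\eta(z))=\Phi_{xx}(q,z-s\eta(z))$ have bounded second derivatives in $z$, and $\E_W\zeta=0$. Hence $\|\tm\|^2-q$ and $\kappa(\tm)-\kappa(m)$ are $O(\theta)$. By \eqref{eq:grad} and \eqref{eq:TAP}, up to an error of norm $O(\theta)$,
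\begin{equation}\label{eq:res}
\nabla(F-H_W)(\tm)=\nabla H(\tm)-\nabla H(m)-\nabla H_W(\tm)+\zeta+b(m-\tm)\,.
\end{equation}
On irregular vertices the last two terms vanish. The others contribute $o_D$ there, by \eqref{eq:U} with $j=1$. So we may assume that $g$ is supported on regular vertices.

We now linearize. By \eqref{eq:U} and its analogue for $H_W$, we may replace $\nabla H(\tm)-\nabla H(m)$ by $\nabla^2H(m)(\tm-m)$, and $\nabla H_W(\tm)$ by $\nabla H_W(m)$. The cost is $C\theta\|g\|+o_D$. The vector $m-\tm-\lambda\zeta$ has entries $O(\zeta_u^2)$. Its part on $\{|\zeta_u|\le1\}$ is bounded and has norm $C\theta+o_D$, so \eqref{eq:U} applies to it. The remaining part has norm $C\theta^2+o_D$, and Lemma \ref{lem:reg}$(c)$ applies to it. It therefore suffices to bound, on regular vertices, the norm of
\[
\mathcal E=\zeta-\zeta^{(0)}-\nabla^2H(m)(\lambda\zeta)+b\lambda\zeta\,.
\]
In $(\nabla^2H(m)(\lambda\zeta))_u=\sum_{e\ni u}\sum_{v\in e\setminus u}a_{euv}\lambda_v\zeta_v$, split the paths out of $v$ into three groups.
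\begin{itemize}
\item Paths that do not start with $e$ contribute $\sum_{j=1}^{\ell+1}\zeta_u^{(j)}$.
\item Paths that start with $e$ and then visit $u$ contribute $b_u\lambda_u(\zeta_u-\zeta_u^{(\ell)})$, up to $o_D$ in $L^2$. Here $b_u=\sum_{e\ni u}\sum_{v\in e\setminus u\text{ regular}}a_{euv}^2\lambda_v$, and we used that omitting one clause at $u$ changes $\zeta_u^{(j)}$ by $O(D^{-1/2})$ in $L^2$.
\item The other paths contribute a sum over $e\ni u$ of independent centered terms, each of $L^2$ norm $O(1/D)$. This sum is $o_D$ in $L^2$.
\end{itemize}
On regular vertices $b_u$ is bounded, and $b_u\approx b$ by \eqref{eq:loc}. So $\mathcal E=-\zeta^{(\ell+1)}+b\lambda\zeta^{(\ell)}$ there, up to $o_D$ in mean square. By \eqref{eq:zeta} and the choice of $\ell$, its norm is at most $C\theta+o_D$.
\end{proof}

We also need the effect of hiding one clause $e\in E$. Let $\Gamma$ be a polynomial of bounded degree, with coefficients $O(D^{-1/2})$, in the coordinates at the vertices of $e$. The weight $\delta_e$ takes two values at distance $1/(1-\theta)$. Hence $\E_W[\Gamma(\tm)\mid e\in W]-\E_W\Gamma(\tm)$ is the average of $\E_W\,\partial\Gamma(\tm)/\partial\delta_e$ over the interval between them. For regular $v\in e$ we have $\partial\tm_v/\partial\delta_e=-\eta'(z_v-\zeta_v)y_{ev}$. By \eqref{eq:zeta},
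\begin{equation}\label{eq:ons}
\E_W[\Gamma(\tm)\mid e\in W]=\E_W\Gamma(\tm)-\sum_{v\in e}\partial_v\Gamma(m)\lambda_vy_{ev}+O\Big(\frac{\sqrt\theta+D^{-1/2}+\mathbf 1_{e\text{ meets an irregular vertex}}}D\Big).
\end{equation}
The same identity holds for a polynomial in the wells of two instances that share the clause $e$, with the same $E$ and $W$. There is then one sum over $v$ for each well.

\section{Pure laws and information}

A random family $(\omega_u)_{u\le N}$ of finite-valued variables is \emph{pure} if the total variation distance between the law of $(\omega_{v_1},\dots,\omega_{v_p})$ and the product of its marginals is at most $N^{-1/7}$, on average over independent uniform $v_1,\dots,v_p$. We recall the pinning lemma \cite{Mon08,RT12} in the form we need.

\begin{lemma}\label{lem:pin}
If each $\omega_u$ has at most $N^{1/10}$ bits, then there is an event of probability at least $\exp(-N^{2/3})$ conditionally on which the family is pure, even with $N^{-1/6}$ in place of $N^{-1/7}$.
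\end{lemma}
\begin{proof}
Let $\mathsf h_j$ be the mean entropy of the variable at a random vertex, given those at $j$ other independent random vertices. This sequence is non-increasing and at most $N^{1/10}$. Given $j$ variables, the mean divergence of $p$ further ones from the product of their marginals is $\sum_{i<p}(\mathsf h_j-\mathsf h_{j+i})$. For some $j\le\sqrt N$ this is $O(N^{-2/5})$. Fix the $j$ vertices so that this bound persists. Their variables take at most $\exp(N^{3/5})$ joint values, and we conclude by the Pinsker and Markov inequalities.
\end{proof}

Let $\Sigma$ be a fixed finite alphabet and $\nu$ a law on $\Sigma^N$. For a clause $x$, let $I_x(\nu)$ be the Kullback--Leibler divergence of the law of $(Y_{v_1},\dots,Y_{v_p})$, $Y\sim\nu$, from the product of its marginals. We write $I_e$ for $I_{X_e}$. The next lemma says that correlation along clauses has to be paid for in information. Its failure probability is small enough for a union bound over memory states.

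\begin{lemma}\label{lem:info}
Fix $K>0$. Let $B\subseteq[n]$, let $Q$ be a law on $\Sigma^N$, and let $\Lambda>0$. With probability at least $1-e^{-\Lambda}$ over $(X_e)_{e\in B}$, every pure $\nu$ satisfies
\[
\sum_{e\in B}\min(I_e(\nu),K)\le\KL(\nu\|Q)+\frac{11K\Lambda}{\log N}+o(N)\,.
\]
The term $o(N)$ is uniform in $B,Q,\Lambda,\nu$.
\end{lemma}
\begin{proof}
Let $L=\lfloor\log N/(10K)\rfloor$. For $\mathbf Y=(Y^1,\dots,Y^L)$, let $\hat I_x$ be $I_x$ of the empirical law of these $L$ vectors. Put $\varphi_x=\exp(L\min(\hat I_x,K))\le N^{1/10}$, and let $\mathcal Z(\mathbf Y)$ be the average of $\varphi_x$ over $x\in\Omega$. The variable
\[
\Xi=\E_{\mathbf Y\sim Q^{\otimes L}}\prod_{e\in B}\frac{\varphi_{X_e}}{\mathcal Z(\mathbf Y)}
\]
has mean one, so $\log\Xi\le\Lambda$ with the stated probability. For any $\nu$, the Gibbs variational principle and Jensen's inequality give
\[
\log\Xi\ge L\sum_{e\in B}\E_{\nu^{\otimes L}}\min(\hat I_{X_e},K)-n\log\E_{\nu^{\otimes L}}\mathcal Z-L\KL(\nu\|Q)\,.
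\]
If the $p$ coordinates had a product law, $\hat I_x$ would be at most the divergence of their empirical law from it. Counting types would then give $\E\varphi_x\le(L+1)^{|\Sigma|^p}$. By purity,
\[
\E_{\nu^{\otimes L}}\mathcal Z\le(L+1)^{|\Sigma|^p}+LN^{1/10-1/7}.
\]
Finally, $\E|\hat I_x-I_x(\nu)|\to0$ uniformly as $L\to\infty$. Divide by $L$.
\end{proof}

Take $B=[n]$, $Q$ uniform, $K=p\log|\Sigma|$ and $\Lambda=N$. With high probability,
\begin{equation}\label{eq:glob}
\sum_{e\le n}I_e(\nu)\le CN\qquad\text{for all pure }\nu\text{ with }|\Sigma|\le4^d.
\end{equation}

To apply these bounds to a vector $m\in[-1,1]^N$, we encode it by \emph{noisy bits}
\[
Y_{u,i}=\operatorname{sign}(m_u/2-U_{u,i})\,,\qquad i\le d\,,
\]
where the $U_{u,i}$ are independent and uniform on $[-1,1]$. Call their law $\nu_m$. Then $\KL(\nu_m\|\nu_{m'})\le CN\|m-m'\|^2$, and $m_u^j=2^j\,\E[Y_{u,1}\cdots Y_{u,j}]$ for $j\le d$.

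For a random $m$, a monomial $\phi(t)=t^j$ with $j\le d$, and $u\in e$, define
\[
c_{eu}(m)=\Cov\big(\phi(m_u),y_{eu}(m)\big)\,.
\]
Since $y_{eu}$ is multilinear in the other vertices of $e$, this is $D^{-1/2}$ times a covariance of bounded functions of the noisy bits. We claim that
\begin{equation}\label{eq:cov}
|c_{eu}(m)|\le C\sqrt{I_e/D}\,,\qquad|c_{eu}(m)-c_{eu}(m')|\le C\Big(\frac{I'_e}D\sum_{v\in e}\E|m_v-m'_v|\Big)^{1/2}.
\end{equation}
Here $I_e$ refers to the noisy bits of $m$. In the second bound $m$ and $m'$ are defined on the same probability space, and $I_e'$ refers to the pair of their noisy bits, built from the same $U$.

To check this, let $P$ be the joint law of the bits on $e$ and $P'$ the product of its vertex marginals. If $\varphi$ depends on the vertex $u$ and $\psi$ on the other vertices, then
\[
\Cov_P(\varphi,\psi)=(P-P')(\varphi\psi)-P(\varphi)\,(P-P')(\psi)\,.
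\]
The Hellinger bound gives $|(P-P')(\varphi)|^2\le2\KL(P\|P')\,(P+P')(\varphi^2)$ for every function $\varphi$. This proves the first inequality. The second follows by taking differences, since the two sets of bits disagree at $v$ with probability at most $d\,\E|m_v-m'_v|$.

\section{Proof of Theorem \ref{thm:main}}

Let $\cG_0$ be the set of inputs that satisfy Lemma \ref{lem:reg}, Lemma \ref{lem:conc} and \eqref{eq:glob}, and on which the output has $H(\sigma)\ge(\ALG+4\eps)N$. We must show that $\Prob(\cG_0)\to0$. Outside $\cG_0$ we set $\tm=0$.

\subsection{Atoms and description costs}

Cut the computation into at most $kr$ segments of $\lceil n/r\rceil$ steps, the last possibly shorter. Let $A_1,\dots,A_r$ be the residue classes of $[n]$ modulo $r$. For $1\le i\le kr$, let $A_{r+i}(t)$ be the set of addresses probed during the $i$-th segment up to time $t$. The \emph{record} $\Pi_t$ consists of these sets, the states at the ends of the completed segments, and the state at time $t$. It takes at most $2^{krn+(kr+1)S}$ values.

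For each value $\pi$ of the record,
\begin{equation}\label{eq:fact}
\mathbf 1\{\Pi_t=\pi\}=\prod_j\mathbf 1_j(X_{A_j})\,.
\end{equation}
The factor for a segment checks that, started from the recorded state, the program probes exactly $A_j$ and ends in the recorded state. The factors with $j\le r$ equal one.

For non-empty $\alpha\subseteq[(k+1)r]$, the \emph{atom} $E_\alpha(t)$ is the set of addresses that lie in $A_j(t)$ exactly when $j\in\alpha$. Call $\alpha$ \emph{light} if $|\alpha|\le\sqrt r$. If $\alpha$ is light, then all but
\begin{equation}\label{eq:exc}
(2k+4)\,n/\sqrt r
\end{equation}
addresses belong to atoms $E_\beta$ with $\beta$ light and disjoint from $\alpha$. Indeed, each $A_j$ has at most $2n/r$ elements. So at most $2(k+1)n/\sqrt r$ addresses lie in more than $\sqrt r$ of these sets, and at most $2n/\sqrt r$ lie in $\bigcup_{j\in\alpha}A_j$.

Given $t,\alpha,W$, let $\tm$ be the vector of Section \ref{sec:hide} for $E=E_\alpha(t)$. The \emph{view} is
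\[
\cV=\big(\Pi_t,(X_e)_{e\notin E_\alpha(t)\cap W}\big)\,.
\]
We define laws $Q_{t,\alpha,W}(\cdot\mid\cV)$ on $[-1,1]^N$ backwards in time. At time $T$ we take the conditional law of $\tm$ given $\cV$. The view at time $t+1$ is a function $\cV^x$ of the view at time $t$ and the next probed clause $x$. For $t<T$ we set
\[
Q_{t,\alpha,W}(\cdot\mid\cV)=\frac12\,\mathrm{Law}(\tm\mid\cV)+\frac1{2|\Omega|}\sum_{x\in\Omega}Q_{t+1,\alpha,W}(\cdot\mid\cV^x)\,.
\]
For impossible views we use the point mass at $0$. The \emph{description cost} is
\[
R_t(X,\alpha,W)=-\frac1N\log\int e^{-N\|\tm-y\|^2}Q_{t,\alpha,W}(\de y\mid\cV)\in[0,4]\,,\qquad R_t(X,\alpha)=\E_WR_t(X,\alpha,W)\,.
\]
One step changes an atom by at most one address, and hence changes $O_D(1)$ coordinates of $\tm$. Since $|\Omega|=(2N)^p$, we obtain on $\cG_0$
\begin{equation}\label{eq:slow}
R_t(X,\alpha)\le R_{t+1}(X,\alpha)+o(1)\,.
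\end{equation}
The cost also controls the noisy bits. Let $Q=Q_{t,\alpha,W}(\cdot\mid\cV)$ and $Q'(\de y)\propto e^{-N\|\tm-y\|^2}Q(\de y)$. By data processing,
\begin{equation}\label{eq:KL}
\KL\Big(\nu_{\tm}\Big\|\int\nu_y\,Q(\de y)\Big)\le\KL(Q'\|Q)+\E_{y\sim Q'}\KL(\nu_{\tm}\|\nu_y)\le CNR_t(X,\alpha,W)\,.
\end{equation}

We now impose two more conditions on the input. Each fails with probability $o(1)$.

\smallskip\noindent\emph{First condition.} Consider a tuple $(t,\pi,\alpha,\beta,W^0,W)$ with $\alpha\cap\beta=\emptyset$. Put $B^0=E_\alpha\cap W^0$ and $B=E_\beta\cap W$, where the atoms are those of $\pi$. Define a law $\bar Q$ on noisy bits in three steps:
\begin{enumerate}
\item Resample $X_{B^0}$ from the law proportional to $\prod_{j\in\alpha}\mathbf 1_j$, or uniformly if this product vanishes identically.
\item Draw $y$ from $Q_{t,\beta,W}$, given the view formed from $\pi$ and the resampled input.
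\item Draw $Y\sim\nu_y$.
\end{enumerate}
No set $A_j$ with $j\in\alpha$ meets $E_\beta$, and the view in the second step omits $B$. Therefore \emph{$\bar Q$ does not depend on $X_B$}.

Choose $c=\theta^{9/2}/(11(kr+1))$. Apply Lemma \ref{lem:info}, conditionally on the clauses outside $B$, with $K=\theta^{-3}/D$ and $\Lambda=(kr+1)cn\log N$. The number of tuples is at most $e^{(\log2+o(1))\Lambda}$. Thus, with high probability, for all tuples and all pure $\nu$,
\begin{equation}\label{eq:fresh}
\sum_{e\in B}\min\big(I_e(\nu),\theta^{-3}/D\big)\le\KL(\nu\|\bar Q)+\theta^{3/2}N+o(N)\,.
\end{equation}

\smallskip\noindent\emph{Second condition.} At time $0$ the non-empty atoms are the residue classes. For such an atom $E_\beta$, put $B=E_\beta\cap W$ and $\bar Q_W=\int\nu_y\,Q_{0,\beta,W}(\de y\mid\cV)$. This law does not depend on $X_B$. For $\phi(t)=t^j$ with $j\le d$, let
\[
\Gamma_e(m)=\sum_{u\in e}\phi(m_u)y_{eu}(m)\,.
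\]
Replacing powers of $m_v$ by products of noisy bits, we can write $\Gamma_e(m)=D^{-1/2}\E_{\nu_m}\psi_{X_e}(Y)$. Here $\psi_x(Y)$ is bounded and has mean zero over the signs of $x$. By Hoeffding's lemma, for a suitable $C$, the variables
\[
\Xi^\pm_W=\int\exp\Big(\pm\frac{\theta^{1/4}}{\sqrt D}\sum_{e\in B}\psi_{X_e}(Y)-C\sqrt\theta\,\frac{|B|}D\Big)\bar Q_W(\de Y)
\]
have mean at most one over $X$. We require that $\E_W\Xi_W^\pm\le N$ for all $\beta$ and $j$.

\smallskip
Let $\cG\subseteq\cG_0$ be the set of inputs that satisfy both conditions.

\subsection{The initial time}

\begin{proposition}\label{prop:zero}
If $\theta$ is small enough given $r$, every $X\in\cG$ has a light $\beta$ with $R_0(X,\beta)>\theta^{3/2}$.
\end{proposition}
\begin{proof}
Suppose not. The Gibbs variational principle and \eqref{eq:KL} give, for each residue class,
\[
\pm\theta^{1/4}\sum_{e\in B}\Gamma_e(\tm)\le CNR_0(X,\beta,W)+C\sqrt\theta\,|B|/D+\log\Xi_W^\pm+o(N)\,.
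\]
Average over $W$, using Jensen's inequality for the logarithm, and divide by $\theta^{5/4}$. This yields
\[
\Big|\sum_{e\in E_\beta}\E_W[\Gamma_e(\tm)\mid e\in W]\Big|\le C\theta^{1/4}N\,.
\]
By \eqref{eq:U} for the class $E_\beta$, the sums of $\Gamma_e(\tm)$ and of $\Gamma_e(m)$ over this class differ by at most $N(C\|\tm-m\|+o_D)$. Now apply \eqref{eq:ons}, sum over the $r$ classes, and evaluate the reaction terms with \eqref{eq:loc}. We get
\[
\av{\phi(m),\nabla H(m)}=\xi'(q)\av{\phi'(m)\lambda}+b\av{\phi(m),m}+O(r\theta^{1/4})+o_D\,.
\]
By \eqref{eq:TAP}, the empirical law of $z$ satisfies the hypothesis of Lemma \ref{lem:stein} with $z_0=0$ and $w=\xi'(q)$. Since $\xi'(q)\le q\xi''(q)$,
\[
q\le\xi'(q)\av{\lambda^2}+\iota\le(1-\rho)q+\iota\,.
\]
This contradicts $q\ge q_0$.
\end{proof}

\subsection{The forbidden interval}

Attach to each $X\in\cG$ and each vertex $u$ a symbol $\omega_u$, which lists:
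\begin{itemize}
\item the parameters $q,s,b,\tau(X)$;
\item the values $m_u(\tau)$ of the flow at multiples of $1/\log N$, up to time $\log N$;
\item the neighborhood of $u$ of radius $\ell+1$, with its addresses and clauses, the values of $m$ and $z$ at its vertices, and the set of its regular vertices.
\end{itemize}
Real numbers are rounded to multiples of $N^{-2}$. By Lemma \ref{lem:reg}$(a)$, a symbol has $(\log N)^{O_D(1)}$ bits. For every fixed $E$ and $W$, the coordinate $\tm_u$ is within $O(1/N)$ of a function of $\omega_u$.

\begin{definition}
Fix $t$, a light $\alpha$, a set $W^0$, and a value $\cV$ of the corresponding view. A \emph{cell} is a set $\cC\subseteq\cG$ of inputs with this view such that:
\begin{itemize}
\item $\Prob(\cC\mid\cV)\ge\exp(-2N^{2/3})$;
\item $W^0$ is typical for $(X,E_\alpha(t))$, for every $X\in\cC$;
\item under the uniform law $\mu$ on $\cC$, the symbols are pure with the bound $N^{-1/6}$.
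\end{itemize}
\end{definition}

We record some consequences. For every fixed $E$ and $W$, the noisy bits of $(m,\tm)$ are pure under $\mu$. The laws of $m$ and $\tm$ are concentrated. So are those of $m(\tau)$, uniformly in $\tau\le\log N$, by the continuity estimate of Section \ref{sec:well}. The rounded parameters $q,s,b,\tau(X)$ appear in every symbol, so they are constant with probability $1-o(1)$.

Fix a reference input $X^0\in\cC$. We indicate the input by a superscript when needed. Since all inputs of the cell agree outside $B^0=E_\alpha\cap W^0$,
\begin{equation}\label{eq:same}
F^X-H^X_{W^0}=F^{X^0}-H^{X^0}_{W^0}\qquad\text{for all }X\in\cC\,.
\end{equation}

\begin{lemma}\label{lem:end}
If $t=T$ and $\theta$ is small enough, then $\Var_\mu(m)\le\vr_0/4$.
\end{lemma}
\begin{proof}
The record determines the output, so all the flows start at the same point. Let $\vr(\tau)=\Var_\mu m(\tau)$. By \eqref{eq:same}, the bound on $H_{W^0}$ and Lemma \ref{lem:conc} for $X^0$,
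\[
\vr'(\tau)=2\Cov_\mu\big(\nabla F^X(m(\tau)),m(\tau)\big)\le-\eps\,\vr(\tau)+C\sqrt\theta+o_D
\]
as long as $\vr(\tau)\le\vr_0$. Hence $\vr(\tau)\le\vr_0/8$ for all $\tau\le\log N$. Since $\tau(X)$ is nearly constant on the cell, the claim follows.
\end{proof}

The next proposition is the main step, and the only one that uses the bounds on time and space.

\begin{proposition}\label{prop:key}
Let $r$ be large enough given $k$, and $\theta$ small enough given $r$. If $R_t(X,\beta)\le2\theta^{3/2}$ for all light $\beta$ and all $X\in\cC$, then $\Var_\mu(m)\le\vr_0/4$.
\end{proposition}
\begin{proof}
Fix $\phi(t)=t^j$ with $j\le d$. Let $y_{eu}$, $a_{euv}$ and $c_{eu}$ refer to the clauses of $X^0$, with covariances taken under $\mu$. For independent wells $m,m'$ drawn from the cell we have $c_{eu}(m)=\E\,\phi(m_u)(y_{eu}-y'_{eu})$, where a prime denotes evaluation at the second well. The reaction term that \eqref{eq:ons} attaches to this polynomial is
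\[
\mathsf r_{eu}=\E\Big[\phi'(m_u)\lambda_uy_{eu}(y_{eu}-y'_{eu})+\phi(m_u)\sum_{v\in e\setminus u}\big(a_{euv}\lambda_vy_{ev}-a'_{euv}\lambda'_vy'_{ev}\big)\Big]=O(1/D)\,.
\]
We will show that $c_{eu}(m)$ is close to $\mathsf r_{eu}$ in $\ell_1$.

\smallskip\noindent\emph{Step 1: atoms disjoint from $\alpha$.} Let $\beta$ be light and disjoint from $\alpha$. The clauses in $E_\beta$ are the same throughout the cell. Draw a new random set $W$, independent of $X\sim\mu$, and let $\tm$ be built from $(X,E_\beta,W)$. For each fixed $W$, let $\nu$ be the law of its noisy bits, and put $B=E_\beta\cap W$.

By \eqref{eq:fact}, the resampling law in the definition of $\bar Q$ is the conditional law of $X_{B^0}$ given $\cV$. The divergence of $\mu$ from it is at most $2N^{2/3}$. The chain rule and \eqref{eq:KL} give
\[
\KL(\nu\|\bar Q)\le2N^{2/3}+CN\,\E_\mu R_t(X,\beta,W)\,.
\]
Thus \eqref{eq:fresh} and the hypothesis imply $\E_W\sum_{e\in B}\min(I_e,\theta^{-3}/D)\le C\theta^{3/2}N$. By Cauchy--Schwarz and \eqref{eq:glob},
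\[
\E_W\sum_{e\in B}\sqrt{I_e/D}\le\sqrt{\theta N}\,\sqrt{C\theta^{3/2}N}+\theta^{3/2}\,\E_W\sum_eI_e\le C\theta^{5/4}N\,.
\]
Divide by $\theta$ and use the first bound in \eqref{eq:cov}:
\begin{equation}\label{eq:s1}
\sum_{e\in E_\beta}\sum_{u\in e}\big|\E_W[c_{eu}(\tm)\mid e\in W]\big|\le C\theta^{1/4}N\,.
\end{equation}
Next, $\E_W|\tm_v-m_v|\le C\sqrt\theta$ for every $v$. The second bound in \eqref{eq:cov}, together with \eqref{eq:glob} and Cauchy--Schwarz, gives
\begin{equation}\label{eq:s2}
\sum_{e\in E_\beta}\sum_{u\in e}\E_W|c_{eu}(\tm)-c_{eu}(m)|\le C\theta^{1/4}N\,.
\end{equation}
For each input of the cell, only $o_Dn$ clauses meet an irregular vertex. Combining \eqref{eq:ons}, \eqref{eq:s1} and \eqref{eq:s2}, we obtain
\[
\sum_{e\in E_\beta}\sum_{u\in e}|c_{eu}(m)-\mathsf r_{eu}|\le(C\theta^{1/4}+o_D)N\,.
\]

\smallskip\noindent\emph{Step 2: the remaining clauses.} Their number is bounded by \eqref{eq:exc}. By \eqref{eq:cov}, \eqref{eq:glob} and Cauchy--Schwarz, they contribute at most $C\sqrt k\,r^{-1/4}N$ to the sum of $|c_{eu}(m)|+|\mathsf r_{eu}|$. Altogether,
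\begin{equation}\label{eq:s3}
\frac1N\sum_e\sum_{u\in e}|c_{eu}(m)-\mathsf r_{eu}|\le C\sqrt k\,r^{-1/4}+C2^{(k+1)r}\theta^{1/4}+o_D\,.
\end{equation}

\smallskip\noindent\emph{Step 3: the cavity fields are Gaussian.} We have $\sum_{e\ni u}c_{eu}(m)=\Cov(\phi(m_u),\partial_uH^{X^0}(m))$. By \eqref{eq:TAP}, \eqref{eq:same} and the bound on $H_{W^0}$,
\[
\big\langle|\nabla H^{X^0}(m)-z-bm|\big\rangle\le C\sqrt\theta+o_D\,.
\]
Let $\vr=\Var_\mu(m)$, and let $q,s,b$ now denote the typical values of the parameters on the cell. The overlap $\av{m,m'}$ concentrates at $q-\vr$. So \eqref{eq:loc} gives
\[
\sum_{e\ni u}\mathsf r_{eu}\approx w\,\E[\phi'(m_u)\lambda_u]+b\Cov(\phi(m_u),m_u)\,,\qquad w:=\xi'(q)-\xi'(q-\vr)\,.
\]
The terms containing $b$ cancel. Hence the average over $u$ of
\[
\big|\Cov(\phi(\eta(z_u)),z_u)-w\,\E(\phi\circ\eta)'(z_u)\big|
\]
is bounded by the right side of \eqref{eq:s3}, with a larger $C$.

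Choose $r$, then $\theta$, then $D$, so that this bound is below $\iota\iota'/(d+1)$. Lemma \ref{lem:stein} then applies to $Z=z_u$, with $z_0=\E z_u$, for all but a fraction $2\iota+o(1)$ of the vertices. Averaging over $u$ and using $w\le\xi''(q)\vr$, we find
\[
\vr\le w\,\E\av{\lambda^2}+3\iota+o(1)\le(1-\rho)\vr+4\iota\,.
\]
Therefore $\vr\le4\iota/\rho\le\vr_0/4$.
\end{proof}

\begin{lemma}\label{lem:iso}
If $\Var_\mu(m)\le\vr_0/4$ and $\theta$ is small enough, then $\E_\mu R_t(X,\alpha,W^0)\le C\theta^2+o_D$.
\end{lemma}
\begin{proof}
Let $\tm$ be built from $(X,E_\alpha,W^0)$, and let $\vr=\Var_\mu(\tm)$. Since $\|\tm-m\|^2\le C\theta$, we have $\vr\le\vr_0$. By \eqref{eq:same}, all these vectors are approximate critical points of one function. Apply \eqref{eq:crit} with $g=\tm-\E_\mu\tm$, and compare with Lemma \ref{lem:conc} and the bound on $\nabla^2H^{X^0}_{W^0}$:
\[
-C\theta\sqrt\vr-C\theta^2-o_D\le\Cov_\mu\big(\nabla(F^{X^0}-H^{X^0}_{W^0})(\tm),\tm\big)\le-\tfrac\eps2\vr+C\sqrt\theta\,\vr+o_D\,.
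\]
Thus $\vr\le C\theta^2+o_D$. The law $Q_{t,\alpha,W^0}(\cdot\mid\cV)$ dominates $\frac12\Prob(\cC\mid\cV)$ times the law of $\tm$ under $\mu$. Jensen's inequality now gives $\E_\mu R_t(X,\alpha,W^0)\le2\vr+o(1)$.
\end{proof}

\subsection{Conclusion}

Suppose that $\Prob(\cG)$ stays bounded away from zero along some sequence of programs with $N\to\infty$. For $X\in\cG$, let $t(X)$ be the last time at which some light $\alpha$ has $R_t(X,\alpha)>\theta^{3/2}$. This time exists by Proposition \ref{prop:zero}. By \eqref{eq:slow}, either $t(X)=T$, or $R_{t(X)}(X,\beta)\le2\theta^{3/2}$ for all light $\beta$.

There are $O(N)$ pairs $(t,\alpha)$, so one of them occurs on a set of inputs of probability $\Omega(1/N)$. Recall that $R_t\le4$. For each input in this set, with probability at least $\theta^{3/2}/8-o(1)$, the set $W$ is typical and $R_t(X,\alpha,W)>\theta^{3/2}/2$. By averaging, we can fix $W^0$, and then a view $\cV$, such that the inputs with all these properties have conditional probability at least $N^{-2}$ given $\cV$. By Lemma \ref{lem:pin}, they contain a cell.

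On this cell, Lemma \ref{lem:end} or Proposition \ref{prop:key} gives $\Var_\mu(m)\le\vr_0/4$. Lemma \ref{lem:iso} then yields
\[
\theta^{3/2}/2\le C\theta^2+o_D\,.
\]
This is false for small $\theta$ and large $D$. Hence $\Prob(\cG)\to0$, and so $\Prob(\cG_0)\to0$. \qed

\section{Proof of Theorem \ref{thm:ach}}

We first extract a nearly optimal martingale from the definition of $\ALG$. This is a convex duality argument of the type used in \cite{EMS21,Mou25}. We then run non-backtracking message passing, as in \cite{EMS23,CHM23}.

Let $Z_t=\int_0^t\sqrt{\xi''}\,\de B$ for a standard Brownian motion $B$, and let $\omega$ be an independent seed. A \emph{rule} is a mean-zero $\{\pm1\}$-valued function $\varsigma$ of $(\omega,Z)$. Put $M_t=\E[\varsigma\mid\omega,Z_{\le t}]$. The stochastic representation of the Parisi PDE \cite{AC17}, \cite[Section 6]{EMS21} gives, for every step function $\gamma$, a rule with
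\begin{equation}\label{eq:dual}
\Par(\gamma)=\E[\varsigma Z_1]+\frac12\int_0^1\xi''(t)\gamma(t)\big(\E M_t^2-t\big)\de t\,.
\end{equation}
It is the sign of the endpoint of the diffusion driven by $Z$ with drift $\xi''\gamma\,\partial_x\Phi^\gamma$.

Fix a small $a>0$ and an integer $K\ge3/a^2$, and let $t_j=j/K$. As the rule varies, the vectors
\[
\Big(\E[\varsigma Z_1],\ \Big(\int_{t_{j-1}}^{t_j}\xi''(t)(\E M_t^2-t)\,\de t\Big)_{j\le K}\Big)
\]
form a bounded convex set, since rules can be mixed using the seed. Its closure meets $[\ALG,\infty)\times\R_{\ge0}^K$. Otherwise there would be a strictly separating functional with non-negative coefficients, the first of which can be taken positive, and this would contradict \eqref{eq:dual}. Since $\E M_t^2$ is non-decreasing, some rule has $\E[\varsigma Z_1]\ge\ALG-a$ and $\E M_{t_j}^2\ge t_j-2/K$ for all $j$.

With probability $a$, replace this rule by a random sign determined by the seed. Then $\E M_{t_{j-1}}^2\ge t_j$ for all $j\le k:=\lfloor(1-a)K\rfloor$. Extend the filtration to $[-1,0]$ by revealing the seed at an independent uniform time. Now $\E M_t^2$ grows continuously from zero, so there are increasing times $\tau_j\le t_{j-1}$ with $\E M_{\tau_j}^2=t_j$. Set $\phi_j=M_{\tau_j}$ for $j\le k$, and $\phi_{k+1}=M_{t_k}$.

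Add to the seed the revelation time and the bridges of $Z$ between the grid times. Then $\phi_j$ is a $[-1,1]$-valued function of $(\omega,Z_{t_1},\dots,Z_{t_{j-1}})$, and
\[
\E\phi_i\phi_j=t_i\quad(i\le j,\ i\le k)\,,\qquad\E[\phi_{k+1}Z_{t_k}]\ge\ALG-C\sqrt a\,.
\]
Approximate the $\phi_j$ in $L^2$ by $[-1,1]$-valued functions with bounded derivatives and a finite-valued seed. For these functions, define a centered Gaussian vector $(U_j)_{j\le k}$ recursively by $\E U_iU_j=\xi'(\E\phi_i\phi_j)$, with the $\phi$'s evaluated at $(\omega,U)$. The covariance of $(Z_{t_j})_{j\le k}$ is non-singular. By induction, the law of $U$ converges to that of $(Z_{t_j})_{j\le k}$ in total variation as the approximation improves. Gaussian integration by parts then shows that
\[
\mathsf{Val}:=\sum_{j\le k}\E[\partial_j\phi_{k+1}]\,\xi'(\E\phi_{k+1}\phi_j)
\]
converges to the original value of $\E[\phi_{k+1}Z_{t_k}]$. We may thus assume that $\mathsf{Val}\ge\ALG-\eps/2$.

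Draw independent seeds $\omega_u$, and compute, for $j=1,\dots,k$,
\[
m^j_{u\to e}=\phi_j(\omega_u,z^1_{u\to e},\dots,z^{j-1}_{u\to e})\,,\qquad z^j_u=\sum_{e\ni u}y_{eu}(m^j_{\cdot\to e})\,,\qquad z^j_{u\to e}=z_u^j-y_{eu}(m^j_{\cdot\to e})\,.
\]
Output independent signs $\sigma_u$ with means $m_u=\phi_{k+1}(\omega_u,z_u^1,\dots,z_u^k)$.

On the limiting Poisson hypertree, the messages entering a clause are independent of each other and of its signs. Hence $(z^j_{u\to e})_{j\le k}$ is a compound Poisson sum of centered terms of size $O(D^{-1/2})$. By induction and the central limit theorem, it converges in law to $U$ as $D\to\infty$. For $u\in e$, Taylor's formula gives
\[
m_u=m^{k+1}_{u\to e}+\sum_{j\le k}\partial_j\phi_{k+1}\cdot y_{eu}(m^j_{\cdot\to e})+O(1/D)\,.
\]
Insert this in $\sqrt D\,\E h_{X_e}(m)$. The term of order zero has mean zero, and the terms of order one converge to $\mathsf{Val}$. So $\E H(\sigma)/N=\mathsf{Val}+o_D$. Since the algorithm has bounded radius, $H(\sigma)/N$ has variance $o(1)$.

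Each round takes one pass over the list. For fixed $D$, the messages can be clipped and rounded to $O_D(1)$ bits, with an arbitrarily small loss of energy. The updates are then given by tables of constant size, which proves the stated bounds on operations and memory. \qed

\appendix
\section{Uniform estimates for the random instance}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:reg}, and of the bound on $H_W$ in Lemma \ref{lem:resp}]
Part $(a)$ is standard. For $(b)$, choose dyadic radii $a_i\in[1/(2D),1]$, and consider the convex bodies $\{|\varphi_i|\le1,\ \E\varphi_i^2\le a_i^2\}$ in $\R^{2N}$. Each has a $1/(2p)$-net, in its own norm, of size $(4p+1)^{2N}$. The maximum of a multilinear form over the product of the bodies is at most twice its maximum over the nets. At a net point, Bernstein's inequality bounds the centered sum by $C(\sqrt{nN}\prod_ia_i+N)$, except with probability $e^{-C'N}$, where $C'$ can be made as large as we like. A union bound proves $(b)$.

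The same argument applies to $\sum_e\delta_e\varphi(X_e)$, with $X$ fixed and $W$ random. Its variance is at most $2\theta\sum_e\varphi(X_e)^2\le2\theta n(\E\varphi^2+CD^{-1/2})$, by $(b)$. This gives the bound on $H_W$.

For $(c)$, both vectors are sums of $O(1)$ vectors with entries
\[
D^{-1/2}\sum_{e:\,v_{e,i}=u}\ \prod_{j\in P}J_{e,j}\prod_{j\in P\setminus i}g^j_{v_{e,j}}\,,
\]
where the $g^j$ are bounded. By convexity we may take the $g^j$ to be sign vectors. With high probability, the vertices of degree above $2pD$ satisfy $\sum_u\deg(u)^2\le DN$, so they contribute $O(1)$ to the norm. On the other vertices, condition on the hypergraph and pair with a Euclidean unit vector. The result is a Rademacher sum of variance at most $2p$. A union bound over the sign vectors and a net of the sphere completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
Let $C_0\ge1$ bound $\chi$ and its Lipschitz constant. Put $\varpi(t,\chi)=t^2/(\chi+C_0|t|)$, which is Lipschitz on $\{\chi\ge0\}$. Fix a small $a$ with $1/a$ an even integer, and a large integer $L$.

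\smallskip\noindent\emph{Step 1: a bound for orthogonal frames.} Let $\bar m\in[-1,1]^N$ have entries that are odd multiples of $a$. Let $\vr\in[0,4]$ and the entries of $\bar\chi\in[0,C_0]^N$ be multiples of $a$. Let $\Delta^1,\dots,\Delta^L\in[-3,3]^N$ be orthogonal to each other and to $\bar m$, with $\|\Delta^i\|^2=\vr$. We claim that for $L=L(a)$ and large $D$, with high probability, all such choices satisfy
\begin{equation}\label{eq:frame}
\frac1L\sum_i\Big[\av{\Delta^i,\nabla^2H(\bar m)\Delta^i}-\av{\varpi(\Delta^i,\bar\chi)}\Big]\le\xi''(\|\bar m\|^2)\av{\bar\chi}\,\vr+C\vr^{3/2}+a\,.
\end{equation}

First replace $H$ by the Gaussian process with the same covariance, and fix $(\bar m,\bar\chi,\vr)$. Write $\xi''$ for $\xi''(\|\bar m\|^2)$. On $\bar m^\perp$ the Hessian is $\sqrt{\xi''}$ times a GOE matrix with off-diagonal variance $1/N$. If $U,V$ are the $N\times L$ matrices of two frames, then
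\[
\|UU^{\mathsf T}-VV^{\mathsf T}\|_F^2\le2\vr N\|U-V\|_F^2\,.
\]
By the Sudakov--Fernique inequality, the expected maximum of the left side of \eqref{eq:frame} is at most
\[
\frac1N\sum_u\E\sup_{|t|\le3}\big\{2\sqrt{\xi''\vr}\,Zt-\varpi(t,\bar\chi_u)\big\}\,,\qquad Z\sim\mathsf N(0,1)\,.
\]
The expression in braces is positive only if $|t|\le C\sqrt\vr\,|Z|$. Its supremum is therefore at most $\xi''\vr Z^2(\bar\chi_u+C\sqrt\vr\,|Z|)$, which gives the first two terms on the right of \eqref{eq:frame}. The maximum is sub-Gaussian with variance parameter $C/(LN)$. Maximizing also over the $(C/a)^{2N+1}$ values of $(\bar m,\bar\chi,\vr)$ thus adds $C\sqrt{\log(1/a)/L}$ to the expectation. This is at most $a/2$ for large $L$.

To return to $H$, restrict the frames to a $1/D$-net in the sup norm, of size $(CD)^{LN}$. This costs $O(D^{-1/2})$. Then $N$ times the difference of the two sides of \eqref{eq:frame} has the form $D^{-1/2}\sum_e\psi(X_e)+c_\psi$, with $\psi$ bounded and centered. Replace the maximum over $\psi$ by a free energy at inverse temperature $D^{1/6}$. Replace the clauses, one at a time, by Gaussian vectors with the same covariance. Each replacement changes the expected free energy by $O(D^{1/3}D^{-3/2})$, by a third-order Taylor expansion. The two expected maxima therefore differ by $O(LND^{-1/6}\log D)$. Finally, one clause changes the maximum by $O(D^{-1/2})$, so McDiarmid's inequality proves \eqref{eq:frame}.

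\smallskip\noindent\emph{Step 2: concentrated laws.} Now let $\bar m=\E m$, $\Delta=m-\bar m$, $\vr=\Var(m)$, $q=\E\|m\|^2$ and $\bar\chi=\chi(q,\bar m)$. Concentration implies that, in probability, $\|\Delta\|^2=\vr+o(1)$ and $\av{\Delta,\Delta'}=o(1)$ for an independent copy $\Delta'$. It also implies $\av{\Delta,g}=o(1)$ for each deterministic bounded $g$.

Round $\bar m$, $\bar\chi$ and $\vr$ as in Step 1. Take $L$ independent copies of $\Delta$, orthogonalize them, and rescale them. With probability $1-o(1)$ this produces a frame as in Step 1. By \eqref{eq:U}, these changes cost $C\sqrt a+o_D$. Since $a$ is arbitrary, \eqref{eq:frame} gives
\[
\E\av{\Delta,\nabla^2H(\bar m)\Delta}\le\E\av{\varpi(\Delta,\bar\chi)}+\xi''(q)\av{\bar\chi}\,\vr+C\vr^{3/2}+o_D\,.
\]
By \eqref{eq:U} with $j=3$, the left side differs from $\Cov(\nabla H(m),m)$ by at most $C\vr^{3/2}+o_D$.

It remains to bound the other two terms of \eqref{eq:grad}. Since $\partial_mG=1/\chi$, and $G$ is Lipschitz in $q$,
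\[
\Cov\big(G(\|m\|^2,m),m\big)=\E\av{G(q,m)-G(q,\bar m),\Delta}+o(1)\ge\E\av{\varpi(\Delta,\bar\chi)}-o(1)\,.
\]
Since $\chi$ is Lipschitz,
\[
\Cov\big(\kappa(m)m,m\big)=\vr\,\E\kappa(m)+o(1)\ge\big(\xi''(q)\av{\bar\chi}+\eps\big)\vr-C\vr^{3/2}-o(1)\,.
\]
Combining these bounds gives $\Cov(\nabla F(m),m)\le-\eps\vr+C\vr^{3/2}+o_D$. Choose $\vr_0$ with $C\sqrt{\vr_0}\le\eps/2$.
\end{proof}

\begin{thebibliography}{JMSS23}\small
\bibitem[Ajt02]{Ajt02} M. Ajtai, \emph{Determinism versus nondeterminism for linear time RAMs with memory restrictions}, J. Comput. System Sci. 65 (2002).
\bibitem[AC17]{AC17} A. Auffinger and W.-K. Chen, \emph{Parisi formula for the ground state energy in the mixed $p$-spin model}, Ann. Probab. 45 (2017).
\bibitem[BBS22]{BBS22} \'A. Backhausz, C. Bordenave, and B. Szegedy, \emph{Typicality and entropy of processes on infinite trees}, Ann. Inst. Henri Poincar\'e Probab. Stat. 58 (2022).
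\bibitem[BJS01]{BJS01} P. Beame, T. S. Jayram, and M. Saks, \emph{Time-space tradeoffs for branching programs}, J. Comput. System Sci. 63 (2001).
\bibitem[BSSV03]{BSSV03} P. Beame, M. Saks, X. Sun, and E. Vee, \emph{Time-space trade-off lower bounds for randomized computation of decision problems}, J. ACM 50 (2003).
\bibitem[BAKZ22]{BAKZ22} F. Behrens, G. Arpino, Y. Kivva, and L. Zdeborov\'a, \emph{(Dis)assortative partitions on random regular graphs}, J. Phys. A 55 (2022).
\bibitem[Bol14]{Bol14} E. Bolthausen, \emph{An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys. 325 (2014).
\bibitem[BC82]{BC82} A. Borodin and S. Cook, \emph{A time-space tradeoff for sorting on a general sequential model of computation}, SIAM J. Comput. 11 (1982).
\bibitem[BRS93]{BRS93} A. Borodin, A. Razborov, and R. Smolensky, \emph{On lower bounds for read-$k$-times branching programs}, Comput. Complexity 3 (1993).
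\bibitem[CHM23]{CHM23} A. Chen, N. Huang, and K. Marwaha, \emph{Local algorithms and the failure of log-depth quantum advantage on sparse random CSPs}, arXiv:2310.01563.
\bibitem[CPS23]{CPS23} W.-K. Chen, D. Panchenko, and E. Subag, \emph{Generalized TAP free energy}, Comm. Pure Appl. Math. 76 (2023).
\bibitem[DMS17]{DMS17} A. Dembo, A. Montanari, and S. Sen, \emph{Extremal cuts of sparse random graphs}, Ann. Probab. 45 (2017).
\bibitem[EMS21]{EMS21} A. El Alaoui, A. Montanari, and M. Sellke, \emph{Optimization of mean-field spin glasses}, Ann. Probab. 49 (2021). Section numbers refer to the first arXiv version.
\bibitem[EMS23]{EMS23} A. El Alaoui, A. Montanari, and M. Sellke, \emph{Local algorithms for maximum cut and minimum bisection on locally treelike regular graphs of large degree}, Random Structures Algorithms 63 (2023).
\bibitem[FMW26]{FMW26} Y. Fei, D. Minzer, and S. Wang, \emph{Near-optimal space lower bounds for streaming CSPs}, arXiv:2604.01400.
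\bibitem[Gam21]{Gam21} D. Gamarnik, \emph{The overlap gap property: a topological barrier to optimizing over random structures}, Proc. Natl. Acad. Sci. 118 (2021).
\bibitem[HS23]{HS23} B. Huang and M. Sellke, \emph{Algorithmic threshold for multi-species spherical spin glasses}, arXiv:2303.12172.
\bibitem[HS25a]{HS25} B. Huang and M. Sellke, \emph{Tight Lipschitz hardness for optimizing mean field spin glasses}, Comm. Pure Appl. Math. 78 (2025).
\bibitem[HS25b]{HS25b} B. Huang and M. Sellke, \emph{Strong low degree hardness for stable local optima in spin glasses}, arXiv:2501.06427.
\bibitem[HSS26]{HSS26} B. Huang, M. Sellke, and N. Sun, \emph{Algorithmic threshold for high-dimensional projection pursuit I: general theory}, arXiv:2608.29416.
\bibitem[JSS25]{JSS25} D. Jekel, J. S. Sandhu, and J. Shi, \emph{Potential Hessian ascent: the Sherrington--Kirkpatrick model}, SODA 2025.
\bibitem[JMSS23]{JMSS23} C. Jones, K. Marwaha, J. S. Sandhu, and J. Shi, \emph{Random Max-CSPs inherit algorithmic hardness from spin glasses}, ITCS 2023, arXiv:2210.03006.
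\bibitem[Mon08]{Mon08} A. Montanari, \emph{Estimating random variables from random sparse observations}, Eur. Trans. Telecommun. 19 (2008).
\bibitem[Mon19]{Mon19} A. Montanari, \emph{Optimization of the Sherrington--Kirkpatrick Hamiltonian}, FOCS 2019.
\bibitem[Mou25]{Mou25} J.-C. Mourrat, \emph{Un-inverting the Parisi formula}, Ann. Inst. Henri Poincar\'e Probab. Stat. (2025).
\bibitem[RT12]{RT12} P. Raghavendra and N. Tan, \emph{Approximating CSPs with global cardinality constraints using SDP hierarchies}, SODA 2012.
\bibitem[Sel25]{Sel25} M. Sellke, \emph{Tight low degree hardness for optimizing pure spherical spin glasses}, arXiv:2504.04632.
\bibitem[Sen18]{Sen18} S. Sen, \emph{Optimization on sparse random hypergraphs and spin glasses}, Random Structures Algorithms 53 (2018).
\bibitem[Sub21]{Sub21} E. Subag, \emph{Following the ground states of full-RSB spherical spin glasses}, Comm. Pure Appl. Math. 74 (2021).
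\bibitem[Sub24]{Sub24} E. Subag, \emph{Free energy landscapes in spherical spin glasses}, Duke Math. J. 173 (2024).
\end{thebibliography}

\end{document}
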